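# The Price of Convexity in Estimating the Error Variance in Nonparametric Regression Models

Claude

*Autonomous unpublished manuscript*

The error variance can be estimated by averaging squared residuals, or by averaging products of residuals and responses. The first kind of estimator is convex in the responses, while the second need not be. We determine what this difference is worth when the design is uniform on $[0,1]^d$, the mean is $s$-Hölder, and the errors are identically distributed with a bounded fourth moment. If $1<s<d/4$, the best worst-case root mean squared error of a convex estimator is of exact order $n^{-2(s+1)/(d+4)}$. A leave-one-out product estimator that uses the known design density attains the faster minimax rate $n^{-4s/(4s+d)}$. For all other $s$ and $d$, sums of squares are rate optimal. For $1<s<d/4$ and every $q$, we also find the exact minimax order among estimators that may fail to be convex in $q$ directions. It is attained by subtracting at most $q$ squares from a sum of squares. The rate does not improve until $q$ exceeds the order $n^{4s/d}(\log\log n/\log n)^2$, and it is optimal only when $q$ reaches the order $n^{8s/(4s+d)}$.

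## Introduction

We are concerned with the estimation of $\sigma^2$ in the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the design points lie in $[0,1]^d$, the mean function $m$ is unknown, and the errors have mean zero and variance $\sigma^2$.

Two families of estimators are classical. The residual-based estimators, such as that of Hall and Marron (1990), have the form

$$\frac1{c_n}\sum_{i=1}^n\Big(Y_i-\sum_jw_{ij}Y_j\Big)^2,\tag{2}$$

where the weights and the normalizer $c_n>0$ depend on the design. The difference-based estimators of Rice (1984) and Hall et al. (1990) average squared contrasts of neighbouring responses. A variant due to Müller et al. (2003) is

$$\sum_{i\ne j}w_{ij}(Y_i-Y_j)^2,\qquad w_{ij}\ge0.\tag{3}$$

Both (2) and (3) are sums of squares of linear forms, and hence convex functions of $Y=(Y_1,\dots,Y_n)$.

Alharbi and Patil proposed the product estimator

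$$\hat\sigma^2=\frac1n\sum_{i=1}^n\big(Y_i-\hat m_{-i}(X_i)\big)Y_i,\tag{4}$$

in which the fit $\hat m_{-i}$ omits the $i$th observation. They asked whether it has any advantage over (2). For a smooth mean in one dimension they found the same first-order mean squared error, and their simulations favoured neither method throughout. There is, however, a structural difference between the two: the quadratic form (4) can be indefinite.

Several rates are known for an $s$-Hölder mean. On a grid, the minimax root mean squared error is of order $n^{-1/2}\vee n^{-2s/d}$ (Wang et al., 2008; Cai et al., 2009). Under a random design, the rate $n^{-1/2}\vee n^{-4s/(4s+d)}$ is attainable if $s\le1$ or if the design density is sufficiently smooth (Robins et al., 2008; see also Shen et al., 2020).

For $1<s<d/4$, Aronow and Lopatto (2026) and Dobriban et al. (2026) constructed sums of squares with rate $n^{-2(s+1)/(d+4)}$ that do not use the design density. Aronow and Lopatto also proved a lower bound within a factor $e^{C\sqrt{\log n}}$ of this rate. Their bound is for an unknown rough density and error laws that may vary with the covariate. It does not apply to the uniform design, where a faster rate is possible, and it leaves open whether a sum of squares can attain that faster rate.

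This paper asks whether the lack of convexity of (4) is necessary for optimality and, if so, in how many directions convexity must fail. We answer both questions under the uniform design. The lower bounds are not restricted to quadratic estimators.

## The Main Results

### The Asymptotic Results

Fix $s>0$, $d\ge1$, $B_0>0$ and $B_4\ge12$, and put $\ell=\lceil s\rceil-1$. We use the following assumptions.

**A1:** The $X_i$ are independent and uniform on $[0,1]^d$.

**A2:** The partial derivatives of $m$ of orders $0,\dots,\ell$ are bounded by $B_0$. Those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $B_0$.

**A3:** The errors are independent, identically distributed and independent of the design, with $E\varepsilon_i=0$, $E\varepsilon_i^2=\sigma^2$ and $E\varepsilon_i^4\le B_4$.

For an estimator $T=T(X,Y)$, let $\mathcal R(T)$ be the supremum of $\{E(T-\sigma^2)^2\}^{1/2}$ over all means and error laws satisfying A2 and A3. The notation $\asymp$ allows constants that depend only on $s,d,B_0,B_4$, and refers to all sufficiently large $n$.

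**Definition.** For an integer $0\le q\le n$, the class $\mathcal C_q$ consists of the estimators $T$ with the following property. For each design $x$ there is a linear subspace $V(x)\subset\mathbb R^n$ of codimension at most $q$ such that

$$T(x,y)\le\max\{T(x,y+v),\,T(x,y-v)\}\qquad\text{for all }y\in\mathbb R^n,\ v\in V(x).\tag{5}$$

We write $R_n(q)=\inf_{T\in\mathcal C_q}\mathcal R(T)$.

The class $\mathcal C_0$ contains every estimator that is convex in $Y$, and every nondecreasing function of one. Besides (2) and (3), it therefore contains the residual sum of squares of a least squares fit over any convex class, and the minimized value of any convex penalized criterion. A quadratic form in $Y$ with at most $q$ negative eigenvalues belongs to $\mathcal C_q$. So does a convex estimator whose tuning depends in an arbitrary way on $q$ linear statistics of $Y$. The class $\mathcal C_n$ contains all estimators.

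We use the following version of (4). Let $1/h$ be an integer, and divide $[0,1]^d$ into cubic cells of side $h$. Let $p_0=1,p_1,\dots,p_N$ be an orthonormal basis in $L^2[0,1]^d$ of the polynomials of degree at most $\ell$. If $x$ and $x'$ lie in the same cell, with positions $u,u'\in[0,1]^d$ after rescaling that cell, put $K_h(x,x')=h^{-d}\sum_{a=0}^Np_a(u)p_a(u')$. Otherwise put $K_h(x,x')=0$. Then take

$$\hat m_{-i}(x)=\frac1{n-1}\sum_{j\ne i}K_h(x,X_j)Y_j.\tag{6}$$

The weights are normalized by the known design density, as in the appendix of Alharbi and Patil. The projection kernel removes boundary effects.

**Theorem 2.1** *Suppose that A1, A2 and A3 hold, and let $\rho_n=n^{-1/2}\vee n^{-4s/(4s+d)}$.*

*(i) The estimator given by (4) and (6), with $h=1/\lceil n^{2/(4s+d)}\rceil$, satisfies $\mathcal R(\hat\sigma^2)\asymp R_n(n)\asymp\rho_n$.*

*(ii) We have*

$$R_n(0)\asymp\begin{cases}n^{-2(s+1)/(d+4)}&\text{if }1<s<d/4,\\ \rho_n&\text{otherwise.}\end{cases}$$

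*In both cases the order is attained by a sum of squares of linear forms in $Y$.*

**Remark:** We have

$$\frac{4s}{4s+d}-\frac{2(s+1)}{d+4}=\frac{2(s-1)(d-4s)}{(4s+d)(d+4)}.$$

Thus averaging products has an advantage in rate over averaging squares exactly when $1<s<d/4$, which requires $d\ge5$. The new assertion in Theorem 2.1 is the lower bound in this range. Part (i) is a benchmark: its upper bound is the usual one for a quadratic functional (Laurent, 1996; Robins et al., 2008), and lower bounds of the same order are known in related models (Shen et al., 2020; Aronow and Lopatto, 2026). The upper bounds in (ii) come from the papers cited in the Introduction. We include short proofs of all these statements.

The next theorem describes the whole passage from $R_n(0)$ to $R_n(n)$. Put

$$q_1=n^{4s/d},\qquad q_2=n^{8s/(4s+d)},\qquad L=\frac{\log n}{\log\log n+\log\max(1,q/q_1)},$$

and

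$$Q=\min\{q_2,\ \max(q_1,\ qL^2)\}.$$

**Theorem 2.2** *Suppose that A1, A2 and A3 hold and that $1<s<d/4$. Then, uniformly in $0\le q\le n$,*

$$R_n(q)\asymp n^{-4/(d+4)}\,Q^{-d(s-1)/\{2s(d+4)\}}.\tag{7}$$

*The order is attained by a quadratic form in $Y$ that has at most $q$ negative eigenvalues for every design. The lower bound holds already for normal errors.*

**Remark:** Formula (7) has three regimes.

(a) The rate is that of a convex estimator if and only if $q=O\{q_1(\log\log n/\log n)^2\}$. Indeed, $L=\log n/\log\log n$ for $q\le q_1$, and $qL^2/q_1\to\infty$ uniformly for $q\ge q_1$.

(b) If $q=\lfloor n^\gamma\rfloor$ with $4s/d<\gamma\le8s/(4s+d)$, then $L\asymp1$, and $Q$ may be replaced by $q$.

(c) The rate is $\rho_n$ if and only if $q/q_2$ is bounded away from zero. Hence every rate-optimal quadratic estimator, including that of Theorem 2.1(i), has at least a constant multiple of $q_2$ negative eigenvalues at some designs.

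For example, let $s=2$ and $d=20$. Convex estimators have rate $n^{-1/4}$, and subtracting $n^{0.39}$ squares cannot improve it. For $q=\lfloor n^\gamma\rfloor$ with $2/5<\gamma\le4/7$, the rate is $n^{-1/6}q^{-5/24}$. It reaches the optimal $n^{-2/7}$ at $\gamma=4/7$.

### Discussion

The lower bound has a simple explanation. To defeat an arbitrary estimator, a random mean function must imitate additional white noise at the design points. To defeat a convex estimator, its covariance matrix need only dominate that of white noise, because the surplus is symmetric and tends to push the estimator upward. Domination is much easier to arrange than imitation. An estimator in $\mathcal C_q$ may examine the surplus in $q$ directions, so the surplus must be too weak to detect in any $q$ directions. This requirement fixes the scale of the least favourable mean.

The estimator that attains (7) starts from an average of squared differences over very close pairs. It then subtracts an estimate of the bias, built from at most $q$ products of local averages. In purpose this resembles the extrapolation of Tong and Wang (2005) and the higher-order corrections of Robins et al. (2008). The factor $L$ appears because the local averages are taken in unusually crowded cells, which hold of order $L$ observations each. Theorem 2.2 shows that this gain is real and cannot be increased.

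Several ingredients of the proofs have earlier sources.

- The symmetrization in Lemma 1 is in the spirit of Anderson (1955).
- The matrix decomposition there is the shorted operator of Anderson and Trapp (1975).
- Moment matching was used in this problem by Wang et al. (2008).
- Aronow and Lopatto (2026) use cardinal polynomials in their lower bound, with three-point constructions that remove logarithmic losses. Lemma 2 is an estimate of the same kind.

Restrictions on the form of an estimator have also been studied elsewhere. Examples are Pukelsheim (1981), on nonnegative unbiased estimation of variance components, and Cai and Low (2005), on quadratic estimators of a quadratic functional.

The results have some limits. The estimators use the value of $s$, and those that beat the convex rate use the design density. We do not analyse (4) with weights normalized to sum to one. An estimator whose bandwidth is chosen from the responses need not belong to $\mathcal C_0$, and neither need (3) with signed weights. Finally, the theorems concern orders of magnitude, and we make no claim about constants or small samples.

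## Conclusion

Under a uniform design and an $s$-Hölder mean, the product of residual and response improves on the rate of squared residuals precisely when $1<s<d/4$. In that range no estimator that is convex in the responses is rate optimal. An optimal estimator must give up convexity in at least of order $n^{8s/(4s+d)}$ directions, and (7) gives the best rate for every smaller number of directions.

## References

Alharbi, Y. F. and Patil, P. N. The estimation of error variance in nonparametric regression models.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170-176.

Anderson, W. N. and Trapp, G. E. (1975). Shorted operators II. *SIAM Journal on Applied Mathematics* 28, 60-71.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, version of 7 September 2026.

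Cai, T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis* 100, 126-136.

Cai, T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *The Annals of Statistics* 33, 2930-2956.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* 77, 521-528.

Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* 77, 415-419.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *The Annals of Statistics* 24, 659-681.

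Müller, U. U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* 37, 179-188.

Pukelsheim, F. (1981). On the existence of unbiased nonnegative estimates of variance covariance components. *The Annals of Statistics* 9, 293-299.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *The Annals of Statistics* 12, 1215-1230.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335-421.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics* 48, 3589-3618.

Tong, T. and Wang, Y. (2005). Estimating residual variance in nonparametric regression using least squares. *Biometrika* 92, 821-830.

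Wang, L., Brown, L. D., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics* 36, 646-664.

## Appendix

### Preliminary Results

Throughout, $c$ and $C$ are positive constants depending only on $s,d,B_0,B_4$, and $n$ is sufficiently large. We write $\tau=nh^d$. The symbols $\succeq$, $\|\cdot\|_F$ and TV denote the positive semidefinite order, the Frobenius norm and total variation distance.

When $1/h$ is an integer there are $M=h^{-d}$ cells, each labelled by its lower corner $z$. If $X_i$ lies in cell $z$, put $U_i=(X_i-z)/h$. The labels and the $U_i$ are all independent and uniform. Put $m_z(u)=m(z+hu)$. By Taylor's theorem there is a polynomial $p$ of degree at most $\ell$ such that, on $[0,1]^d$,

$$\|m_z-p\|_\infty\le Ch^s\quad\text{and, if }s>1,\quad\|\nabla(m_z-p)\|_\infty\le Ch^s.\tag{8}$$

We need three elementary facts.

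*U-statistics.* A U-statistic of order two with symmetric kernel $\chi$ has variance at most

$$\frac4nE\{E(\chi\mid X_1,Y_1)\}^2+\frac2{n(n-1)}E\chi^2.\tag{9}$$

*Crowded cells.* Let $M\ge n\ge t$, and let $H_t$ be the number of cells containing at least $t$ points. Then

$$EH_t\ge\frac M4\Big(\frac\tau t\Big)^t,\qquad\operatorname{Var}H_t\le EH_t.\tag{10}$$

The first inequality follows from $\binom nt\ge(n/t)^t$ and $(1-1/M)^n\ge1/4$. For the second, the count in one cell is stochastically decreasing in the count in another, so the indicators making up $H_t$ are negatively correlated. Also, by Chebyshev's inequality, any count $H$ with $\operatorname{Var}H\le EH$ satisfies

$$E\{1/(1\vee H)\}\le2/EH+P(H<EH/2)\le6/EH.\tag{11}$$

*Neighbours.* Let $n_i=\#\{j:|X_j-X_i|_\infty\le2h\}$, and let $L$ be any number such that

$$\tau\le1\le L,\qquad L\log(L/\tau)\ge\tfrac12\log n.\tag{12}$$

Put $\beta=e4^d$ and $t=\lceil\beta L\rceil$. The binomial tail bound gives

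$$P(n_i-1\ge t)\le(\beta\tau/t)^t\le(\tau/L)^{\beta L}\le n^{-\beta/2}.$$

Hence

$$P\Big\{\max_in_i\le(\beta+1)L\Big\}\ge1-n^{1-\beta/2}\to1.\tag{13}$$

Next we set up the priors. Fix an integer $\kappa>d/s$. Let $\xi$ have the $\kappa$-point Gauss–Hermite law. It is bounded by a constant $\xi_*$, and its first $2\kappa-1$ moments are those of $\mathcal N(0,1)$.

Call a countable family of functions $(\psi_\nu)$ *admissible* if $\sum_\nu|\psi_\nu|$ is bounded and $\sum_\nu t_\nu\psi_\nu$ satisfies A2 whenever all $|t_\nu|\le\xi_*$. For such a family put

$$v_\nu=(\psi_\nu(X_1),\dots,\psi_\nu(X_n))^\top,\qquad\Gamma=\sum_\nu v_\nu v_\nu^\top,$$

and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Gamma$.

**Lemma 1** *Let $0<\Delta\le1$. Suppose that an admissible family satisfies, with probability at least $3/4$,*

$$\lambda_1\le n^{-s/d}\qquad\text{and}\qquad\sum_{j=1}^n(\Delta-\lambda_j)_+^2+\sum_{j=1}^q(\lambda_j-\Delta)_+^2\le\frac14.\tag{14}$$

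*Then $R_n(q)\ge\Delta/5$.*

*Proof.* Under $P_0$, let $m=0$ and let the errors be $\mathcal N(0,1+\Delta)$. Under $P_1$, let the errors be $\mathcal N(0,1)$ and let $m=\sum_\nu\xi_\nu\psi_\nu$, where the $\xi_\nu$ are independent copies of $\xi$, independent of the design and the errors. Fix $T\in\mathcal C_q$ and a design satisfying (14). Let $V$ be the subspace in (5).

First we replace the $\xi_\nu$ by standard normal variables, one at a time. Let $\varphi$ be the standard normal density, and expand $\varphi(\cdot-t|v_\nu|)$ in $L^1$ in powers of $t$. The terms of degree below $2\kappa$ have the same expectation under the two laws of $t$. The remainder has norm at most $C|t|^{2\kappa}|v_\nu|^{2\kappa}$. Since convolution does not increase total variation, each replacement costs at most $C|v_\nu|^{2\kappa}$. The tails of the series are negligible because $\sum_\nu|v_\nu|<\infty$. Using $|v_\nu|^2\le\lambda_1$, we obtain

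$$\mathrm{TV}\{P_1(\cdot\mid X),\mathcal N(0,I+\Gamma)\}\le C\lambda_1^{\kappa-1}\operatorname{tr}\Gamma\le Cn^{1-\kappa s/d}=o(1).\tag{15}$$

Write $\Gamma-\Delta I=G-F$, where $G$ and $F$ are the positive and negative parts. Note that $F\preceq\Delta I$. Let $\Omega$ be the orthogonal projection onto $\{u:G^{1/2}u\in V\}$, a subspace of codimension at most $q$. Put

$$G_1=G^{1/2}\Omega G^{1/2},\qquad G_2=G-G_1,\qquad\Sigma=(1+\Delta)I+G_2-F.$$

The range of $G_1$ lies in $V$. The matrix $G_2$ has rank at most $q$ and satisfies $0\preceq G_2\preceq G$. Moreover, $\Sigma\succeq I$ and $\Sigma+G_1=I+\Gamma$.

Take independent vectors $Z\sim\mathcal N(0,\Sigma)$ and $Z'\sim\mathcal N(0,G_1)$. Then $Z'\in V$ almost surely, and both $Z+Z'$ and $Z-Z'$ have law $\mathcal N(0,I+\Gamma)$. Let $t=1+\Delta/2$. By (5) and (15),

$$P\{T(X,Z)>t\}\le2P\{T(X,Z+Z')>t\}\le2P_1(T>t\mid X)+o(1).\tag{16}$$

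The eigenvalues of $\Sigma/(1+\Delta)$ have the form $1+\mu_j$ with $\mu_j\ge-1/2$. The eigenvalues of $G_2$ are bounded by the corresponding ones of $G$, and at most $q$ of them are nonzero. Since $\operatorname{tr}(G_2F)\ge0$, (14) gives

$$\sum_j\mu_j^2\le\|G_2-F\|_F^2\le\|G_2\|_F^2+\|F\|_F^2\le1/4.$$

The Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $P_0(\cdot\mid X)$ is therefore

$$\tfrac12\sum_j\{\mu_j-\log(1+\mu_j)\}\le\tfrac12\sum_j\mu_j^2\le1/8.$$

By Pinsker's inequality the total variation distance is at most $1/4$. Together with (16), this yields

$$P_0(T\le t\mid X)+2P_1(T>t\mid X)\ge3/4-o(1)\ge2/3.$$

Averaging over the design gives $P_0(T\le t)+2P_1(T>t)\ge1/2$. One of the two probabilities is thus at least $1/6$, and $\mathcal R(T)\ge\Delta/(2\sqrt6)\ge\Delta/5$. ∎

Put $J=\ell+2$, so that $J>s$. For $0\le t\le J$ and $u=(u_1,\dots,u_t)\in([-2,2]^d)^t$, consider the polynomials of degree at most $J$ that equal one at the origin and vanish at $u_1,\dots,u_t$. Let $\omega(u)$ be the smallest Euclidean norm of the coefficient vector of such a polynomial. For $t=0$ we have $\omega=1$.

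**Lemma 2** *If $d\ge3$ and $1\le t\le J$, the set $\{u:\omega(u)>x\}$ has Lebesgue measure at most $Cx^{-d}$ for every $x>0$.*

*Proof.* Let $r_l=|u_l|$. The affine function $1-\langle y,u_l\rangle/r_l^2$ equals one at the origin, vanishes at $u_l$, and has norm at most $C/r_l$. This settles the case $t=1$.

Let $t\ge2$. By symmetry we may assume that $r_1\le r_2\le r_l$ for all $l\ge3$. Let $\vartheta$ be the angle between $u_1$ and $u_2$. The product of the two affine functions for $u_1$ and $u_2$ has norm at most $C/(r_1r_2)$.

Alternatively, a single affine function $1-\langle y,b\rangle$ can vanish at both points. Take $b=u_1/r_1^2+b'$, where $b'$ is orthogonal to $u_1$ in the span of $u_1,u_2$. The equation $\langle u_2,b\rangle=1$ gives $|b'|\le(1/r_1+1/r_2)/\sin\vartheta$. This function therefore has norm at most $C/(r_1\sin\vartheta)$.

The smaller of the two bounds is at most their geometric mean. Multiplying by the affine functions for $l\ge3$, we get

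$$\omega(u)\le C\Phi/r_1,\qquad\Phi=(r_2\sin\vartheta)^{-1/2}\prod_{l\ge3}r_l^{-1}.$$

Use polar coordinates for $u_1$. As $\Phi$ does not involve $r_1$, integration over $r_1<C\Phi/x$ gives at most $C\Phi^dx^{-d}$. The integral of $\Phi^d$ over the remaining variables is at most

$$C\int_0^\pi(\sin\vartheta)^{d/2-2}\,d\vartheta\int_0^{2\sqrt d}r^{d/2-1}\{\log(2\sqrt d/r)\}^{t-2}\,dr,$$

which is finite for $d\ge3$. ∎

**Lemma 3** *Let $1<s<d/4$, $0<\delta\le1$ and $L\le\log n$. Suppose that (12) holds and that*

$$n^2h^{4s+d}\delta^{d+4}\le1,\qquad qh^{4s}L^2\le1.$$

*Then $R_n(q)\ge c\,\delta^2h^{2s}$.*

*Proof.* Let $\phi$ be a smooth function supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. Put $h_j=2^{-j}h$. For $j\ge0$, $z\in\mathbb Z^d$ and multi-indices $|\alpha|\le J$, define

$$\psi_{j,z,\alpha}(x)=a\,h^s2^{-j(s+1)}\,\phi(x/h_j-z)\,(x/h_j-z)^\alpha,$$

where $a$ is a small constant. Until $a$ is chosen, $c$ and $C$ do not depend on it. We call $h_j\{z+(-1,1)^d\}$ the window $(j,z)$.

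At each level $j$ the supports have bounded overlap. A combination at that level with coefficients bounded by $\xi_*$ therefore has derivatives of order $i\le\ell+1$ bounded by $Ca2^{-j}h_j^{s-i}$. Its Hölder norm is at most $Ca2^{-j}$, so the family is admissible for small $a$.

We also have $|\Gamma_{ik}|\le Ca^2h^{2s}1\{|X_i-X_k|_\infty\le2h\}$. Bounding $\lambda_1$ by the largest absolute row sum and using (13), we find that, with probability tending to one,

$$\lambda_1\le Ca^2h^{2s}L\le n^{-s/d}\qquad\text{and}\qquad q\lambda_1^2\le Ca^4.\tag{17}$$

It remains to control the small eigenvalues. At level $j$, assign to $X_i$ the window whose index $z$ is nearest to $X_i/h_j$. Let $j_i$ be the first level at which this window contains at most $J$ other design points. It is finite almost surely. Let $u$ consist of the vectors $(X_k-X_i)/h_{j_i}$ for those other points, and put $\zeta_i=2^{j_i(s+1)}\omega(u)$. We claim that

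$$P(\zeta_i>x)\le C\tau x^{-d},\qquad x\ge1.\tag{18}$$

Condition on $X_i$, and consider the event that $j_i=j$, that the window holds exactly $t$ other points, and that $\zeta_i>x$.

If $j=0$, then necessarily $t\ge1$. A union bound over the $t$ indices, with Lemma 2, bounds the probability by $C\tau^tx^{-d}$.

If $j\ge1$, the window at level $j-1$ has volume $(4h_j)^d$ and holds at least $J+1-t$ further points. A union bound over all $J+1$ indices now gives

$$C(nh_j^d)^{J+1}\{x2^{-j(s+1)}\}^{-d}=C\tau^{J+1}2^{-jd(J-s)}x^{-d}.$$

This bound also holds for $t=0$, since $1\{1>y\}\le y^{-d}$ for $y>0$. Summing over $t$ and $j$ proves (18).

Let $(j,z)$ be the window assigned to $X_i$ at level $j=j_i$, and let $p$ be the polynomial attaining $\omega(u)$. The function $\phi(x/h_j-z)\,p\{(x-X_i)/h_j\}$ equals one at $X_i$ and zero at all other design points. Re-expanding $p$ about the centre of the window changes its norm by a bounded factor. So the $i$th coordinate vector $\mathbf 1_i$ can be written as

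$$\mathbf 1_i=\sum_\alpha t_\alpha v_{j,z,\alpha},\qquad\sum_\alpha t_\alpha^2\le C\zeta_i^2/(a^2h^{2s}).$$

The Cauchy–Schwarz inequality gives

$$\sum_\alpha v_{j,z,\alpha}v_{j,z,\alpha}^\top\succeq c\,a^2h^{2s}\zeta_i^{-2}\,\mathbf 1_i\mathbf 1_i^\top.$$

Each window is used by at most $J+1$ indices $i$. Summing over $i$ and dividing by $J+1$, we obtain a constant $c_1>0$ such that

$$\Gamma\succeq c_1a^2h^{2s}\operatorname{diag}(\zeta_1^{-2},\dots,\zeta_n^{-2}).$$

Take $\Delta=c_1a^2h^{2s}\delta^2$. By the min–max principle, the number of eigenvalues below $\Delta$ is at most $\#\{i:\zeta_i>1/\delta\}$. Hence, by (18),

$$E\sum_j(\Delta-\lambda_j)_+^2\le C\Delta^2n\tau\delta^d\le Ca^4n^2h^{4s+d}\delta^{d+4}\le Ca^4.$$

For a sufficiently small fixed $a$, Markov's inequality and (17) give (14) with probability at least $3/4$. Lemma 1 completes the proof. ∎

Finally, we define a difference statistic that is used in both theorems. Fix a smooth function $\theta\ge0$ on $\mathbb R^d$ that is supported in $(0,1)^d$ and is not identically zero. For $0<\delta\le1$ let

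$$W(u,v)=\gamma_\delta^{-1}\theta(u)\theta(v)1\{|u-v|_\infty\le\delta\},$$

where $\gamma_\delta\asymp\delta^d$ is chosen so that $\iint W=1$. Put

$$\mathcal E(f,g)=\frac12\iint W(u,v)\{f(u)-f(v)\}\{g(u)-g(v)\}\,du\,dv$$

and

$$D=\frac M{n(n-1)}\sum_{i\ne j}1\{X_i,X_j\text{ in the same cell}\}\,W(U_i,U_j)\,\frac{(Y_i-Y_j)^2}2.$$

This is a sum of squares. We have $\int W(u,v)\,dv\le C$ and $\iint W^2\le C\delta^{-d}$. A direct calculation and (9) then give

$$ED=\sigma^2+\frac1M\sum_z\mathcal E(m_z,m_z),\qquad\operatorname{Var}D\le\frac Cn+\frac C{n^2h^d\delta^d}.\tag{19}$$

### Proof of Theorem 2.1

*Part (i), upper bound.* Let $\Pi_h$ be the orthogonal projection with kernel $K_h$. We have

$$\hat\sigma^2=\frac1n\sum_iY_i^2-\frac1{n(n-1)}\sum_{i\ne j}K_h(X_i,X_j)Y_iY_j.$$

Its bias is $\|m-\Pi_hm\|_2^2$, which is at most $Ch^{2s}$ by (8). Since $\Pi_hm$ is bounded and $\iint K_h^2=(N+1)h^{-d}$, (9) bounds the variance by $C/n+C/(n^2h^d)$. The stated bandwidth gives $\mathcal R(\hat\sigma^2)\le C\rho_n$.

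*Part (i), lower bound.* If $s\ge d/4$, apply Lemma 1 with $q=n$, $\Gamma=0$ and $\Delta=1/(2\sqrt n)$.

If $s<d/4$, let $h=n^{-2/(4s+d)}$. Choose a smooth $\phi_0$, supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\phi_0(\cdot-z)^2=1$. The family $\psi_z(x)=ah^s\phi_0(x/h-z)$ is admissible for small $a$. With $\Delta=a^2h^{2s}$ we have

$$\Gamma_{ii}=\Delta,\qquad|\Gamma_{ik}|\le\Delta\,1\{|X_i-X_k|_\infty\le2h\}.$$

Thus $E\|\Gamma-\Delta I\|_F^2\le4^da^4$. Since $\tau\le1$, (13) with $L=\log n$ shows that $\lambda_1\le n^{-s/d}$ with probability tending to one. For small $a$, Lemma 1 with $q=n$ gives $R_n(n)\ge c\rho_n$.

*Part (ii), lower bound.* We always have $R_n(0)\ge R_n(n)$. If $1<s<d/4$, apply Lemma 3 with

$$q=0,\qquad h=n^{-1/d},\qquad L=\log n,\qquad\delta=\delta_0:=n^{-(d-4s)/\{d(d+4)\}}.$$

Then $n^2h^{4s+d}\delta_0^{d+4}=1$ and $\delta_0^2h^{2s}=n^{-2(s+1)/(d+4)}$.

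*Part (ii), upper bound.* If $s\le1$, use $D$ with $\delta=1$ and the bandwidth of part (i). Then $\mathcal E(m_z,m_z)\le Ch^{2s}$, and (19) gives $\mathcal R(D)\le C\rho_n$.

If $s>1$, we use a version of the construction of Aronow and Lopatto (2026) and Dobriban et al. (2026). Let $h=1/\lceil n^{1/d}\rceil$. Choose $N+1$ points of $(0,1)^d$ that are unisolvent for polynomials of degree at most $\ell$. Around them choose cubes $O_0,\dots,O_N$ so small that the Lagrange polynomials $l_0,\dots,l_N$ of any nodes $u_a\in O_a$ have uniformly bounded coefficients.

Call a cell usable if it holds at least $N+2$ points and the first $N+2$ of them, in order of index, have positions $u_0,\dots,u_N,u_*$ with $u_a\in O_a$ and $|u_*-u_0|_\infty\le\delta$. Denote their responses by $Y_{(0)},\dots,Y_{(N)},Y_{(*)}$, and put

$$e_z=\frac{Y_{(*)}-\sum_al_a(u_*)Y_{(a)}}{\{1+\sum_al_a(u_*)^2\}^{1/2}}.$$

Let $T_0$ be the average of $e_z^2$ over the $H$ usable cells, with $T_0=0$ if $H=0$.

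By (8), the difference between $m_z$ and its interpolant has gradient at most $Ch^s$. This difference vanishes at $u_0$. Given the design, the $e_z$ are therefore independent, with means of size at most $C\delta h^s$, variance $\sigma^2$ and bounded fourth moments.

Given the labels, the cells with at least $N+2$ points are usable independently, with a common probability of at least $c\delta^d$. Hence (10) implies that $EH\ge cn\delta^d$ and $\operatorname{Var}H\le EH$. By (11),

$$\mathcal R(T_0)^2\le C\{\delta^4n^{-4s/d}+(n\delta^d)^{-1}\}.$$

Take $\delta=1$ if $s\ge d/4$, and $\delta=\delta_0$ otherwise. ∎

### Proof of Theorem 2.2

Write $\Lambda=\log\log n+\log\max(1,q/q_1)$, so that $L=(\log n)/\Lambda$. For large $n$ we have $1\le L\le\log n$ for all $q\le n$. Put

$$h=1/\lceil Q^{1/(4s)}\rceil,\qquad\delta=\{n^{-2}Q^{1+d/(4s)}\}^{1/(d+4)},\qquad r=\delta^2Q^{-1/2}.$$

Then $r$ is the right side of (7). Since $q_1\le Q\le q_2$, we have $\delta\le1$ and $r\ge\rho_n\ge n^{-1/2}$. Moreover,

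$$c\le Qh^{4s}\le1,\qquad c\le n^2h^{4s+d}\delta^{d+4}\le1,\qquad2^{-d}(q_1/Q)^{d/(4s)}\le\tau\le q_1/Q\le1.\tag{20}$$

*Lower bound.* If $qL^2\ge q_2$, then $r=\rho_n$, and Theorem 2.1(i) applies.

Otherwise $Q\ge qL^2$, so $qh^{4s}L^2\le1$. Also $1/\tau\ge Q/q_1\ge\max(1,q/q_1)$, whence

$$\log(L/\tau)\ge\Lambda-\log\Lambda\ge\Lambda/2.$$

Thus (12) holds, and Lemma 3 gives $R_n(q)\ge cr$. Only normal errors have been used.

*Upper bound.* If $qL^2\le q_1$, the sum of squares $T_0$ attains the order $r$. We may therefore assume that $qL^2>q_1$. Then $Q\le qL^2$ and $q\ge N\ge1$. We proceed in three steps.

*Step 1. The bias of $D$ is nearly a sum of $N$ products per cell.* Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]^d$, and let $\Pi$ be the projection onto the span of $p_0,\dots,p_N$. For $1\le a\le N$ put

$$\mu_a(u)=\int W(u,v)\{p_a(u)-p_a(v)\}\,dv,\qquad g_a=\delta^{-2}(2\mu_a-\Pi\mu_a).$$

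The symmetry of $W$ gives $\mathcal E(p_a,f)=\langle\mu_a,f\rangle$. In particular, $\int\mu_a=0$.

The function $v\mapsto\theta(v)\{p_a(u)-p_a(v)\}$ vanishes at $u$ and has bounded second derivatives on $\mathbb R^d$. Its linear Taylor term integrates to zero over the cube $|v-u|_\infty\le\delta$. Hence $|\mu_a|\le C\delta^2$, and

$$\|g_a\|_\infty\le C,\qquad\int g_a=\int p_a=0.\tag{21}$$

Since $\mathcal E$ vanishes when either argument is constant, every bounded $f$ satisfies

$$\mathcal E(f,f)-\mathcal E(f-\Pi f,f-\Pi f)=\mathcal E(\Pi f,2f-\Pi f)=\delta^2\sum_{a=1}^N\langle p_a,f\rangle\langle g_a,f\rangle.$$

By (8), the gradient of $m_z-\Pi m_z$ is at most $Ch^s$. Therefore $\mathcal E(m_z-\Pi m_z,m_z-\Pi m_z)\le C\delta^2h^{2s}$. Define

$$b_z=\sum_{a=1}^N\langle p_a,m_z\rangle\langle g_a,m_z\rangle,\qquad\bar b=\frac1M\sum_zb_z.$$

From (19) we obtain

$$|ED-\sigma^2-\delta^2\bar b|\le C\delta^2h^{2s}.\tag{22}$$

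The oscillation of $m_z$ is at most $Ch$. So, by (21), each inner product in $b_z$ has size at most $Ch$.

*Step 2. Estimation of $\bar b$ from crowded cells.* Put $q'=\lfloor q/N\rfloor$ and $k=\max(1,\lfloor c_0L\rfloor)$, where $c_0\le1/2$ is a small constant. We first show that $c_0$ can be chosen so that

$$EH_{2k}\ge cQ.\tag{23}$$

If $k=1$, then (10) gives $EH_2\ge n^2h^d/16\ge cn^2Q^{-d/(4s)}\ge cQ$, because $Q\le q_2$.

If $k\ge2$, then $2k\le2c_0L\le\log n$. By (20) and $Q\le qL^2$, we have $\log(2k/\tau)\le C\Lambda$, where $C$ does not depend on $c_0$. Hence (10) gives $EH_{2k}\ge\frac14n^{1-2Cc_0}$. Since $q_2=n^{8s/(4s+d)}$ and $8s<4s+d$, this is at least $q_2/4$ for small $c_0$. This proves (23).

Order the cells holding at least $2k$ points by the sample index of their $2k$th point. Let $S$ consist of the first $q'$ of them, or of all of them if there are fewer. For $z\in S$, let $I_z$ index the first $k$ points of the cell and $I_z'$ the next $k$. Put

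$$\hat b_z=\sum_{a=1}^N\Big\{\frac1k\sum_{i\in I_z}p_a(U_i)Y_i\Big\}\Big\{\frac1k\sum_{i\in I'_z}g_a(U_i)Y_i\Big\}.$$

Let $\hat b$ be the average of the $\hat b_z$ over $S$, with $\hat b=0$ if $S$ is empty.

The sets $S$, $I_z$ and $I'_z$ depend only on the labels. Given the labels, the two factors in each product are independent, with means of size at most $Ch$ and variances at most $C/k$. The $\hat b_z$ are therefore conditionally independent, with means $b_z$ and

$$E(\hat b_z^2\mid\text{labels})\le C(h^2+1/k)^2\le C/k^2.$$

Here we used $h\le n^{-1/d}$ and $k\le\log n$.

The selection rule treats all cells alike. Given $|S|=t\ge1$, the set $S$ is thus a simple random sample of $t$ cells. The average of $b_z$ over $S$ then has mean $\bar b$ and variance at most $Ch^4/t$. If $S$ is empty, the squared error is $\bar b^2\le Ch^4$. Since $h^4\le1/k^2$ and $|S|=\min(q',H_{2k})$, it follows from (10), (11) and (23) that

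$$E(\hat b-\bar b)^2\le\frac C{k^2}\,E\frac1{1\vee|S|}\le\frac C{k^2}\Big(\frac1{q'}+\frac6{EH_{2k}}\Big)\le\frac CQ.\tag{24}$$

The last inequality also uses $k^2q'\ge cqL^2\ge cQ$.

*Step 3. The estimator.* Define

$$T=D-\delta^2\hat b.$$

By (19), (22), (24) and (20),

$$\mathcal R(T)^2\le C\Big(\frac1n+\frac1{n^2h^d\delta^d}+\delta^4h^{4s}+\frac{\delta^4}Q\Big)\le Cr^2.$$

For each design, $\hat b$ is a sum of at most $Nq'\le q$ products of two linear forms in $Y$. The first factors of these products all vanish on a subspace of codimension at most $q$, and on that subspace $T=D\ge0$. Hence the quadratic form $T$ has at most $q$ negative eigenvalues and belongs to $\mathcal C_q$. This proves (7). ∎
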